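\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}

\title{Spectral Synthesis for Spaces with Mixed Derivatives and a Converse to the Theorems of Whitney and Hedberg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The theorems of Whitney and Hedberg say that, on any open set, a function with vanishing boundary data is a limit of
test functions in the $C^m$ or Sobolev norm. We determine all constant coefficient differential operators whose graph
norms have this property for functions with continuous data: up to a linear change of variables, they are exactly the
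semi-elliptic ones. For every other operator we construct a bounded open set and a function that cannot be approximated
by test functions even in the $L_1$ graph norm, although all derivatives controlled by the operator are continuous and
vanish at every point outside the set. In particular, spectral synthesis fails for Dolgopolik's spaces $M^{m,p}$ with
$m \ge 2$, for Sobolev spaces of dominating mixed smoothness of every positive order, and for the wave and
Schr\"odinger operators.
\end{abstract}

\section{Introduction}

Let $\Omega \subset \R^n$ be a bounded open set, and let $P(D)$ be a differential operator with constant coefficients,
or a finite family of such operators. The homogeneous Dirichlet condition associated with the norm
\begin{equation} \label{GraphNorm}
  \| u \|_p + \| P(D) u \|_p
\end{equation}
can be understood in two ways. One can require that $u$ belong to the closure $W^{P,p}_0(\Omega)$ of
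$C_0^{\infty}(\Omega)$ in this norm, that is, to the domain of the minimal operator \cite{Hor55}. Alternatively, one can
require that $u$ and its relevant derivatives vanish on the boundary. The first condition is used in the direct methods
of the calculus of variations, while the second is the one that can be checked. The assertion that they agree for every
open set is called spectral synthesis.

For the classical spaces this assertion is true. For $C^m$ it is contained in the theorem of Whitney \cite{Whitney}.
After the work of Beurling \cite{Beurling} and Deny \cite{Deny} on spaces of low order, Hedberg \cite{Hedberg} and
Hedberg and Wolff \cite{HedWolff} proved that a function $u \in W^{m,p}(\R^n)$, $1 < p < \infty$, lies in
$W^{m,p}_0(\Omega)$ if and only if its derivatives of order less than $m$ vanish quasi-everywhere outside $\Omega$ (see
\cite{AdamsHedberg}, Theorem~9.1.3). Extensions to Besov and Lizorkin--Triebel spaces are given in \cite{HedNet}, and
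recent applications to trace operators in \cite{Hinz}. On the other hand, synthesis fails in the Fourier algebra and in
some related Banach algebras \cite{Schwartz,Malliavin,Mirkil,Varopoulos}.

Much less is known when $P(D)$ is not elliptic. A basic example is the mixed derivative
$\partial_1 \cdots \partial_n$. Dolgopolik \cite{Dolgopolik} showed that in the corresponding space
$M^{n,2}_0(\Omega)$ on a box the direction of steepest descent of an integral functional is given by an explicit formula,
and asked whether this space is determined by the vanishing of the trace. To carry the method over to other domains, one
needs to know which boundary conditions describe this space. The same norm governs the Markov properties of the
Brownian sheet \cite{DalangWalsh}, and its fractional analogue underlies potential theory on the bidisc \cite{AMPS}. We
are not aware of a published proof or disproof of Hedberg's theorem for these spaces.

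Our purpose is to treat all constant coefficient operators at once. We consider the weakest reasonable form of
synthesis, in which every derivative of $u$ controlled by $P(D)$, including $P(D)u$ itself, is assumed to be continuous
and to vanish at every point outside $\Omega$. We prove that this form holds if and only if $P$ is semi-elliptic in
suitable linear coordinates (Theorem~\ref{ThMain}). The substance of the result is the ``only if'' part. It shows that
for all other operators the space $W^{P,p}_0(\Omega)$ cannot be described by the vanishing of traces, whatever
exceptional sets are used to define them.

The proof uses several classical ideas. Lacunary series with random parameters are a standard tool in counterexamples to
synthesis \cite{Malliavin,Kahane}. We test functions against Riesz products, and we use the dyadic argument of Hyers
\cite{Hyers} for the Cauchy functional equation. The difference between sums of two and of three functions, on which the
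construction rests, is familiar from marginal problems \cite{Simons}. The new point is that every operator that is not
semi-elliptic admits three families of waves on which a test function is forced to satisfy an approximate Cauchy
equation.

Section~\ref{SecExample} explains the mechanism by an explicit planar example. In Section~\ref{SecSpaces} we state the
main theorem, prove its positive part and construct the waves. The counterexample is built in
Section~\ref{SecFailure}. The Conclusion contains applications and some open questions.

\section{Why Are Boundary Values Not Enough?}
\label{SecExample}

This section is not needed for the later proofs. Following \cite{Dolgopolik}, let $M^{m,p}(\Omega)$ consist of the
functions whose weak derivatives $\partial^{\alpha} u$ with $\alpha \in \{0,1\}^n$ and $|\alpha| \le m$ lie in
$L_p(\Omega)$, and let $M^{m,p}_0(\Omega)$ be the closure of $C_0^{\infty}(\Omega)$ in this space.

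On a box the question from \cite{Dolgopolik}, Remark~5, has a positive answer. Let $T_i$ denote integration in $x_i$
from the left endpoint, and $S_i$ integration over the whole edge. If $u \in M^{n,2}(\Omega)$ has zero trace, then
$u = T_i \partial_i u$ and $S_i \partial_i u = 0$ for all $i$. Differentiating these identities in the other variables,
we find that $u = T_1 \cdots T_n v$ and $S_i v = 0$, where $v = \partial_1 \cdots \partial_n u$. By \cite{Dolgopolik},
Theorem~3, this means that $u \in M^{n,2}_0(\Omega)$.

On other domains derivatives must be taken into account. For instance, $1 - |x|^2$ is not in $M^{2,2}_0$ of the unit
disc, since its derivative in $x_1$ does not vanish at the ends of vertical chords. One might hope that conditions of
this kind are the only additional ones. They impose nothing on a countable set, since $\partial_1 u$ is defined only for
almost all $x_1$, and similarly for $\partial_2 u$. Nevertheless, the following is true.

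\begin{proposition} \label{PrpSequence}
Let $\Pi = (-2,2)^2$. There exist a set $K \subset \Pi$, consisting of a convergent sequence and its limit, and a
function $u \in M^{2,2}_0(\Pi)$ such that $u = 0$ on $K$, but $u \notin M^{2,2}_0(\Pi \setminus K)$.
\end{proposition}

\begin{proof}
For $k \ge 1$ put $r_k = (2/3)^k$ and $\ell_k = 3^{-k}/100$. Let $I_k = [r_k, r_k + 2\ell_k]$, and let $I_k^1, I_k^2$ be
its halves. Let $J_k^1, J_k^2$ be the intervals of length $\ell_k$ with left endpoints $r_k$ and $5 r_k / 4$. The
rectangles of generation $k$ are
$$
  I_k^{\nu} \times J_k^{\nu}, \qquad I_{k+1} \times J_k^{\nu}, \qquad \nu = 1, 2.
$$
Each of them is at distance at least $c r_k$ from the axes and from all other rectangles. Let $K$ consist of the origin
and the lower left and upper right corners of all rectangles.

Take $w \in C_0^{\infty}(\Pi \setminus K)$. Denote by $\Delta_1(I)$ the increment of $w(\cdot, 0)$ over $I$, and by
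$\Delta_2(J)$ that of $w(0, \cdot)$ over $J$. Apply the identity
$$
  w(x_1, x_2) = w(x_1, 0) + w(0, x_2) - w(0,0) + \int_0^{x_1} \!\! \int_0^{x_2} \partial_1 \partial_2 w
$$
at the two marked corners of a rectangle $I \times J$ of generation $k$. The two domains of integration differ by a set
of area $O(\ell_k r_k)$, so
$$
  |\Delta_1(I) + \Delta_2(J)| \le C (\ell_k r_k)^{1/2} \| \partial_1 \partial_2 w \|_2 .
$$
Eliminating $\Delta_2(J_k^{\nu})$, we get the same bound for $\Delta_1(I_k) - 2 \Delta_1(I_{k+1})$. Hence consecutive
terms of the sequence $A_k(w) = 2^k \Delta_1(I_k)$ differ by at most $C (8/9)^{k/2} \| \partial_1 \partial_2 w \|_2$.
Since $w$ vanishes near the origin, $A_k(w) = 0$ for large $k$. Therefore
\begin{equation} \label{HiddenCond}
  |A_k(w)| \le C (8/9)^{k/2} \| \partial_1 \partial_2 w \|_2 \quad \forall k \ge 1.
\end{equation}
Point evaluations are continuous on $M^{2,2}(\Pi)$, so \eqref{HiddenCond} holds on $M^{2,2}_0(\Pi \setminus K)$.

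Let $a$ increase linearly by $2^{-k}$ on each $I_k$, and let $b$ increase linearly by $2^{-k-1}$ on each $J_k^{\nu}$.
Both functions are taken to be continuous, constant on the complementary intervals and zero at $0$. Their derivatives
are in $L_2$, since $\sum 4^{-k}/\ell_k < \infty$. At the two marked corners of a rectangle $G$ of generation $k$ the
function $a(x_1) - b(x_2)$ takes the same value $c_G = O(2^{-k})$. Let $\chi_G$ be a smooth bump of width comparable to
$r_k$ that equals $1$ on $G$ and vanishes on the axes and on the other rectangles. Its norm in $M^{2,2}$ is $O(1/r_k)$,
and $\sum 2^{-k}/r_k < \infty$. Thus
$$
  a(x_1) - b(x_2) - \sum_G c_G \chi_G(x)
$$
belongs to $M^{2,2}(\Pi)$ and vanishes on $K$. Multiply it by a function from $C_0^{\infty}(\Pi)$ that equals $1$ on
$[0,1]^2$. The product $u$ satisfies $A_k(u) = 1$ for all $k$, which contradicts \eqref{HiddenCond}.
\end{proof}

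The function above has three parts. One varies rapidly in $x_1$, one varies rapidly in $x_2$, and one varies at an
intermediate rate in both variables. Each part has a moderate norm, whereas a term that couples two of them would have
a much larger norm. A function of bounded norm is therefore almost additive in the three parts. If it vanishes where
their sum vanishes, it must be almost linear in each of them, and its slope is passed from each scale to the next. For a
test function the slope is zero at fine scales, and hence small at all scales. We now carry out this argument in
general.

\section{Spaces Defined by Differential Operators}
\label{SecSpaces}

\subsection{Definitions and the Main Result}

From now on functions are complex valued, $D = -\ii \partial$, and
$\widehat{w}(\xi) = \int w(x) e^{-\ii x \cdot \xi} dx$. The open unit ball of $\R^n$ is denoted by $B$. Let
$P \not\equiv 0$ be a polynomial of degree $d$ on $\R^n$ with values in a finite dimensional complex Euclidean space, so
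that $P(D)$ is a finite family of scalar operators. Its H\"ormander weight is
$$
  \omega(\xi) = \Big( \sum_{\alpha} |\partial^{\alpha} P(\xi)|^2 \Big)^{1/2}.
$$
Some derivative of $P$ is a nonzero constant. Together with Taylor's formula, this gives
\begin{equation} \label{Temperate}
  \omega(\xi) \ge c > 0, \qquad \omega(\xi + \zeta) \le C (1 + |\zeta|)^d \omega(\xi).
\end{equation}
A linear change of variables replaces $\omega$ by an equivalent weight. We shall use the classical inequality of
Malgrange and H\"ormander (see \cite{HorBook}, Section~7.3 and Theorem~10.3.2): if $w$ and $P(D)w$ are integrable and
$\supp w \subset \overline{B}$, then
\begin{equation} \label{HormIneq}
  \sup_{\xi} \omega(\xi) |\widehat{w}(\xi)| \le C \| P(D) w \|_1 .
\end{equation}

For $R > 0$ let $\mathcal{Q}_R$ be the space of scalar polynomials $Q$ such that $|Q|/\omega^R$ is bounded on $\R^n$. It
is finite dimensional and, by \eqref{Temperate}, invariant under translations. Hence it is invariant under
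differentiation. The space $\mathcal{Q}_1$ consists of the operators weaker than $P$ in H\"ormander's sense. It contains
the constants and the components of $P$.

For a bounded open set $\Omega$, denote by $F^P(\Omega)$ the set of all functions $u$ on $\R^n$ such that, for every
$Q \in \mathcal{Q}_1$, the distribution $Q(D)u$ is a continuous function that vanishes at every point of
$\R^n \setminus \Omega$.

Given integers $l_1, \ldots, l_n \ge 0$, call the $i$-th variable \emph{active} if $l_i > 0$. For a multi-index $\alpha$
in the active variables put $[\alpha] = \sum \alpha_i / l_i$. We call $P$ \emph{semi-elliptic} if, in some linear
coordinates and for some $l_i$, it depends only on the active variables and has the form
$$
  P(\xi) = \sum_{[\alpha] \le 1} c_{\alpha} \xi^{\alpha}, \quad \text{where} \quad
  P_0(\xi) = \sum_{[\alpha] = 1} c_{\alpha} \xi^{\alpha} \ne 0
$$
for every nonzero real vector $\xi$ of active variables. Elliptic operators and the heat operator are examples. In this
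case scaling shows that
\begin{equation} \label{SemiWeight}
  \omega(\xi) \asymp 1 + \sum_{l_i > 0} |\xi_i|^{l_i},
\end{equation}
and that $\mathcal{Q}_1$ is spanned by the monomials in the active variables with $[\alpha] \le 1$.

\begin{theorem} \label{ThMain}
The following statements are equivalent:
\begin{enumerate}
\item $P$ is semi-elliptic;
\item there is $C$ such that $\omega(\xi + \zeta) \le C (\omega(\xi) + \omega(\zeta))$ for all $\xi, \zeta \in \R^n$;
\item $F^P(\Omega) \subset W^{P,\infty}_0(\Omega)$ for every bounded open set $\Omega$;
\item $F^P(\Omega) \subset W^{P,1}_0(\Omega)$ for every bounded open set $\Omega$.
\end{enumerate}
\end{theorem}

The spaces $W^{P,p}_0(\Omega)$ decrease as $p$ grows, so the same criterion applies to every $p \in [1, \infty]$. The
proof is completed at the end of Section~\ref{SecFailure}.

\subsection{The Semi-Elliptic Case}

The positive part is an anisotropic version of Whitney's cut-off argument.

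\begin{proposition} \label{PrpPositive}
If $P$ is semi-elliptic, then $F^P(\Omega) \subset W^{P,\infty}_0(\Omega)$ for every bounded open set $\Omega$.
\end{proposition}

\begin{proof}
The case of a constant $P$ is obvious. Let $u \in F^P(\Omega)$. Multi-indices and convolutions refer to the active
variables, and all $o$-estimates are uniform in $x$ as $h \to 0$. For a kernel $\psi$ let $\psi_h$ be its dilation by the
factors $h^{1/l_i}$, normalized to preserve the integral.

Choose $\phi$ such that $\widehat{\phi} \in C_0^{\infty}$ equals $1$ near the origin, and put $v_h = u * \phi_h$. The
Fourier transform of $\phi - \phi_2$ vanishes near the origin. Dividing it by $\sum_{l_i > 0} \xi_i^{2 l_i}$, we can
write $\phi - \phi_2 = \sum \partial_i^{l_i} \psi^i$ with Schwartz functions $\psi^i$ of integral zero. The functions
$\partial_i^{l_i} u$ are bounded and uniformly continuous. Hence for every $\beta$
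$$
  \partial^{\beta} (v_h - v_{2h}) = h^{1 - [\beta]} \sum_i (\partial_i^{l_i} u) * (\partial^{\beta} \psi^i)_h
  = o(h^{1 - [\beta]}).
$$
Summation over dyadic scales gives
$$
  \partial^{\beta}(u - v_h) = o(h^{1 - [\beta]}) \ \text{ if } [\beta] < 1, \qquad
  \partial^{\beta} v_h = o(h^{1 - [\beta]}) \ \text{ if } [\beta] > 1.
$$
The first estimate also holds for $[\beta] = 1$, because $\partial^{\beta} u$ is then uniformly continuous.

Since $\partial^{\beta} u = 0$ on $K = \R^n \setminus \Omega$ for $[\beta] \le 1$, it follows that
$\partial^{\beta} v_h = o(h^{1 - [\beta]})$ on $K$ for every $\beta$. By Taylor's formula with a remainder of order greater
than $\max l_i$, this remains true when the active coordinates of a point of $K$ are changed by at most $h^{1/l_i}$. Let
$\Pi_h$ be the box centred at $0$ with half-sides $h^{1/l_i}$ in the active variables and $\delta(h)$ in the others. If
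$\delta(h) > 0$ is small enough, uniform continuity yields
$$
  \partial^{\beta} u = o(h^{1 - [\beta]}) \quad \text{on } K + \Pi_h, \qquad [\beta] \le 1.
$$
Smoothing the indicator of $K + \frac12 \Pi_h$, we obtain a function $\chi$ that equals $1$ near $K$, is supported in
$K + \Pi_h$ and satisfies $|\partial^{\beta} \chi| \le C h^{-[\beta]}$. By the Leibniz rule,
$\partial^{\beta}(\chi u) = o(1)$ for $[\beta] \le 1$. The function $(1 - \chi) u$ has compact support in $\Omega$, and it
remains to mollify it in all variables.
\end{proof}

\subsection{Three Families of Waves}

We write $\T^k = (\R / 2\pi\Z)^k$ and denote the Fourier coefficients of a function $a$ on $\T^k$ by $\widehat{a}(m)$. If
$L \colon \R^k \to \R^n$ is linear, then the wave $a(L^T x)$ has the frequencies $Lm$, $m \in \Z^k$. The next proposition
provides waves that have many plateaus and weight about $N$, while the interaction of two waves has weight $N^{\kappa}$
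with $\kappa > 1$.

\begin{proposition} \label{PrpWaves}
Suppose that $P$ is not semi-elliptic. Then there exist $k \ge 1$, $\kappa > 1$, $\kappa_0 > 0$ and linear maps
$$
  L_{\nu}(N, t) \colon \R^k \to \R^n, \qquad \nu \in \{0,1,2\}, \quad N \ge 1, \quad t \in [0,1]^n,
$$
that are polynomials in $t$ of degree bounded independently of $N$, vanish at $t = 0$, and have the following properties.
\begin{enumerate}
\item[(A)] For all sufficiently large $N$, all $N' \ge N$, $\nu \ne \nu'$ and $m, m' \in \Z^k \setminus \{0\}$,
$$
  \max_t \omega(L_{\nu}(N,t) m) \ge N^{\kappa_0}, \qquad
  \max_{t, t'} \omega\big( L_{\nu}(N,t) m + L_{\nu'}(N',t') m' \big) \ge N^{\kappa}.
$$
\item[(B)] Let $R, \eta > 0$, and let $N$ be sufficiently large. For every set $\Sigma \subset [-1,1]$ with at most
$\log^2 N$ elements there is $a \in C^{\infty}(\T^k)$ that takes each value $\sigma \in \Sigma$ identically on some ball of
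radius $N^{-\eta}$ and satisfies
$$
  \sum_{m \in \Z^k} |\widehat{a}(m)| \, \omega(L_{\nu}(N,t) m)^R \le N^{R + \eta} \quad \text{for all } \nu, t.
$$
\item[(C)] For $\mathbf{1} = (1, \ldots, 1) \in \Z^k$ one has $\omega(L_{\nu}(N,t) \mathbf{1}) \le C N$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\xi \ne 0$ let $l(\xi)$ be the largest $j$ such that $(\xi \cdot \nabla)^j P \not\equiv 0$. Choose a basis
successively, taking for $e_i$ a vector that minimizes $l$ outside the span of $e_1, \ldots, e_{i-1}$. We use the
corresponding coordinates and put $l_i = l(e_i)$. Then $l_i$ is the degree of $P$ in $\xi_i$, the sequence $l_i$ is
nondecreasing, and
\begin{equation} \label{Greedy}
  l(\xi) \ge j \quad \text{whenever} \quad \xi \notin \operatorname{span}\{ e_i \mid l_i < j \}.
\end{equation}
The polynomial $P$ depends only on the active variables, and we set the other variables equal to zero. In the proof of
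(B) we put $q = \lceil \log^2 N \rceil$ and list the elements of $\Sigma$ as $\sigma_1, \ldots, \sigma_q$, adding zeros if
necessary.

\medskip
\noindent\emph{Case 1: $P$ contains a monomial with $[\alpha] > 1$.}
For $y \ge 0$ let $h(y)$ be the maximum of $\alpha \cdot y$ over the monomials of $P$. The set
$Y = \{ y \ge 0 \mid h(y) \le 1 \}$ is compact and convex. It contains all points $e_i / l_i$, but not their coordinatewise
maximum. Every point of $Y$ lies below a maximal element of $Y$ in the coordinatewise order, so there are at least two
maximal elements. The midpoint of two distinct maximal elements lies below neither of them, so there are at least three,
say $y^0, y^1, y^2$. With $\vee$ denoting the coordinatewise maximum, maximality gives
$$
  h(y^{\nu}) = 1, \qquad h(y^{\nu} \vee y^{\nu'}) > 1 \quad (\nu \ne \nu').
$$
Put $k = 1$ and
$$
  L_{\nu}(N,t) m = m \sum_{l_i > 0} t_i N^{y^{\nu}_i} e_i .
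$$

By the equivalence of norms on polynomials, the maximum of $|P|$ over a coordinate box with a vertex at $0$ and sides
$N^{y_i}$ is at least $c N^{h(y)}$. As $t$ and $t'$ vary, the two arguments of $\omega$ in (A) cover such boxes with
$y = y^{\nu}$ and $y = y^{\nu} \vee y^{\nu'}$, respectively. This proves (A) with $\kappa_0 = 1/2$ and any $\kappa$ strictly
between $1$ and $\min h(y^{\nu} \vee y^{\nu'})$.

Furthermore, $\omega(L_{\nu}(N,t) m) \le C (1 + |m|)^d N$, which gives (C). Let $a$ be a sum of $q$ disjoint smooth bumps
with plateaus of length comparable to $1/q$ at the heights $\sigma_1, \ldots, \sigma_q$. Then
$\sum |\widehat{a}(m)| (1 + |m|)^{dR} \le C q^C$, and (B) follows.

\medskip
\noindent\emph{Case 2: all monomials of $P$ satisfy $[\alpha] \le 1$.}
Since $P$ is not semi-elliptic, the real zero set $Z$ of its principal part $P_0$ contains a nonzero vector. For
$j \ge 1$ let $E_j = \operatorname{span}\{ e_i \mid l_i = j \}$. If $\xi \in E_j \setminus \{0\}$, then
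$(\xi \cdot \nabla)^j P$ is the constant $j! \, P_0(\xi)$, and by \eqref{Greedy} it is not zero. Thus $Z \cap E_j = \{0\}$.

Choose a nonzero vector of $Z$ with the least possible number $k$ of nonzero components in the decomposition
$\bigoplus E_j$. Then $k \ge 2$. Let these components lie in $E_{j_1}, \ldots, E_{j_k}$. We use them as a basis to identify
their span with $\R^k$. Then $\mathbf{1} \in Z$, and
\begin{equation} \label{Minimal}
  \text{a nonzero point of } Z \cap \R^k \text{ has no zero coordinates.}
\end{equation}
Let $w_1, \ldots, w_k$ be the positive integers with greatest common divisor $1$ for which $w_i j_i$ has a common value
$d_0$. They are distinct, so $d_0 \ge 2$. Put $\delta_{\tau} m = (\tau^{w_1} m_1, \ldots, \tau^{w_k} m_k)$ for
$\tau \in \R$. On $\R^k$ we have $P_0(\delta_{\tau} m) = \tau^{d_0} P_0(m)$, while $P - P_0$ and all $\partial^{\alpha} P$
with $\alpha \ne 0$ have weighted degree at most $d_0 - 1$. Define, for all three values of $\nu$,
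$$
  L_{\nu}(N,t) m = \delta_{t_1 T} m, \qquad T = N^{1/(d_0 - 1)}.
$$
For $m \in \Z^k$ and positive integers $s$ we then have
\begin{equation} \label{UpperCase2}
  \omega(L_{\nu}(N,t) m) \le C (1 + |m|)^d N^2, \qquad
  \omega(L_{\nu}(N,t) \delta_s \mathbf{1}) \le C s^{d_0 - 1} N.
\end{equation}
In particular, (C) holds.

We claim that for nonzero $m, m' \in \R^k$ the polynomial $P_0(\delta_{\tau} m + \delta_{\tau'} m')$ in $(\tau, \tau')$ is
not identically zero. Suppose that it is. Then $m, m' \in Z$, so their coordinates are nonzero. Some $w_i$ is odd, and
hence there is $\tau_0 \ne 0$ for which the $i$-th coordinate of $\delta_{\tau_0} m + m' \in Z$ vanishes. By
\eqref{Minimal}, $m' = -\delta_{\tau_0} m$. Taking $\tau' = 1/\tau_0$, we see that $\delta_{\tau} m - m \in Z$ for all $\tau$.
Let $w = \max w_i$. As $\tau \downarrow 1$, the points
$$
  \delta_{(\tau - 1)^{-1/w}} (\delta_{\tau} m - m) \in Z
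$$
converge to a vector with exactly one nonzero coordinate. This contradicts \eqref{Minimal} and proves the claim.

By compactness, there is $c > 0$ such that
$$
  \max_{\tau, \tau' \in [0,1]} |P_0(\delta_{\tau} m + \delta_{\tau'} m')| \ge c \quad
  \text{if } |m|_{\infty} = |m'|_{\infty} = 1.
$$
For these $m, m'$ it follows that
\begin{equation} \label{PairCase2}
  \max_{\tau, \tau' \in [0,T]} \omega(\delta_{\tau} m + \delta_{\tau'} m') \ge c T^{d_0} - C T^{d_0 - 1}.
\end{equation}
Next, the polynomial $\tau \mapsto (\partial^{\alpha} P(\delta_{\tau} m))_{\alpha}$ is not constant. Otherwise
$P(\cdot + m) = P$, so that $l(m) = 0$, contrary to \eqref{Greedy}. Compactness therefore gives
\begin{equation} \label{SingleCase2}
  \max_{\tau \in [0,T]} \omega(\delta_{\tau} m) \ge c T \quad \text{if } |m|_{\infty} = 1.
\end{equation}
Every nonzero integer vector is mapped to the sphere $|m|_{\infty} = 1$ by some $\delta_{\tau}$ with $0 < \tau \le 1$. Hence
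\eqref{PairCase2} and \eqref{SingleCase2} hold for nonzero integer vectors as well. This proves (A) with any
$1 < \kappa < d_0/(d_0 - 1)$ and $0 < \kappa_0 < 1/(d_0 - 1)$.

It remains to prove (B). Fix integers $M_0 > dR + k$ and $M \ge M_0 + 2R/\eta$, and put $H = q^3$. We first find points
$\vartheta_1, \ldots, \vartheta_q \in \T^k$ and numbers $c_1, \ldots, c_H$ such that
\begin{equation} \label{Interp}
  \sum_{s = 1}^H c_s (s/H)^{\mu} e^{\ii \, \delta_s \mathbf{1} \cdot \vartheta_j} =
  \begin{cases} \sigma_j, & \mu = 0, \\ 0, & 1 \le \mu \le M w, \end{cases}
  \qquad j = 1, \ldots, q.
\end{equation}
Choose the points independently and uniformly, and consider the Gram matrix of the rows of this linear system, divided
by $H$. As $N \to \infty$, each of its $q$ identical diagonal blocks tends to the positive definite Hilbert matrix
$(1/(\mu + \mu' + 1))$. Every entry outside these blocks has mean square at most $1/H$, since the vectors
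$\delta_s \mathbf{1} \in \Z^k$ are distinct. The expected sum of squares of all such entries is thus $O(1/q)$. Also, the
probability that two of the points are closer than $q^{-3}$ tends to zero. For large $N$ we can therefore choose
$q^{-3}$-separated points for which the normalized Gram matrix is bounded below by a positive constant. The solution of
\eqref{Interp} of least norm satisfies $\sum |c_s|^2 \le Cq/H$, and so $\sum |c_s| \le C \sqrt{q}$.

Put $b(\vartheta) = \sum_s c_s e^{\ii \, \delta_s \mathbf{1} \cdot \vartheta}$. By \eqref{Interp}, the function
$b - \sigma_j$ vanishes at $\vartheta_j$ together with its derivatives of order at most $M$. All derivatives of $b$ of
order at most $M + 1$ are bounded by $C q^C$. Let $\chi$ be a smooth function that equals $1$ on the unit ball of $\R^k$ and
is supported in the ball of radius $2$. Set
$$
  e(\vartheta) = \sum_{j = 1}^q (b(\vartheta) - \sigma_j) \, \chi\big( N^{\eta} (\vartheta - \vartheta_j) \big),
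  \qquad a = b - e.
$$
For large $N$ the summands have disjoint supports, so $a$ has the required plateaus. Taylor's formula gives
$$
  \sum_m |\widehat{e}(m)| (1 + |m|)^{dR} \le C \| e \|_{C^{M_0}} \le C q^C N^{-\eta (M - M_0)} \le C q^C N^{-2R}.
$$
Applying the first estimate in \eqref{UpperCase2} to $e$ and the second to $b$, we bound the sum in (B) by
$C q^C N^R \le N^{R + \eta}$.
\end{proof}

\section{The Failure of Spectral Synthesis}
\label{SecFailure}

We prove more than Theorem~\ref{ThMain} requires, so as to cover fractional smoothness as well. For $r > 0$ and an
integrable function $w$ put
$$
  \| w \|_{(r)} = \sup_{\xi} \omega(\xi)^r |\widehat{w}(\xi)|.
$$
Fix $\varphi \in C_0^{\infty}(B)$ with $\int \varphi = 1$.

\begin{theorem} \label{ThCounter}
Suppose that $P$ is not semi-elliptic, and let $r > 0$. Then there exist $R > r$, a closed set $K \subset \R^n$ and a
function
$$
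  u(x) = \varphi(x) \sum_{s = 1}^{\infty} c_s e^{\ii \zeta_s \cdot x}, \qquad
  \sum_{s = 1}^{\infty} |c_s| \, \omega(\zeta_s)^R < \infty,
$$
such that
\begin{enumerate}
\item for every $Q \in \mathcal{Q}_R$ the function $Q(D) u$ is continuous and vanishes on $K$;
\item $\inf \big\{ \| u - w \|_{(r)} \bigm| w \in C_0^{\infty}(\R^n \setminus K) \big\} > 0$.
\end{enumerate}
\end{theorem}

We need the Remez type inequality of Brudnyi and Ganzburg \cite{BrudnyiGanzburg}: if $f$ is a real polynomial of degree at
most $d_1$ on $[0,1]^{\ell}$, and $E \subset [0,1]^{\ell}$ has measure $|E| > 0$, then
$\max |f| \le (4\ell/|E|)^{d_1} \sup_E |f|$. For $f > 0$ it shows that $(\max f / f)^{1/(2 d_1)}$ exceeds a number $y$ on a
set of measure at most $4 \ell y^{-2}$. Integrating in $y$, we obtain
\begin{equation} \label{Remez}
  \int_{[0,1]^{\ell}} \Big( \frac{\max f}{f(t)} \Big)^{\theta/2} dt \le 1 + 4 \ell, \qquad 0 < \theta \le 1/d_1.
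\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThCounter}]
We use the notation of Proposition~\ref{PrpWaves} and write $\| \cdot \|$ for $\| \cdot \|_{(r)}$.

\medskip
\noindent\emph{Step 1: parameters and profiles.}
Choose numbers
$$
  r < R < \gamma < \gamma' < \kappa r, \qquad \lambda > 1 \ \text{ with } \ \gamma \lambda^3 < \gamma',
$$
and define $\varepsilon \in (0,1)$ by $\gamma' = (1 - \varepsilon) \kappa r$. Let $d_1$ be $2d$ times a bound for the degrees
of the maps $L_{\nu}(N, \cdot)$, and put $\theta = \min\{ r, 1/d_1 \}$. Fix $\eta > 0$ so small that
\begin{equation} \label{EtaChoice}
  R + \eta < \gamma, \qquad \frac{2 k \eta \lambda}{\lambda - 1} \le \frac{\theta \varepsilon \kappa_0}{2}.
\end{equation}
Let $N_j = N_0^{\lambda^j}$ for $j \ge 0$. The number $N_0$ is chosen last, and is assumed to be sufficiently large
throughout.

Let $s_j$ be the integer power of $2$ in the interval $(N_j^{-\gamma}/2, N_j^{-\gamma}]$. Let $\Sigma_j$ consist of $0$ and
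all numbers $\pm s$, where $s$ is a power of $2$ in $[s_{j+3}, s_j]$. This set has $O(\log N_j)$ elements. Apply (B) to
$\Sigma_j / s_j$ and multiply the result by $s_j$. We get $a_j \in C^{\infty}(\T^k)$ that equals each $\sigma \in \Sigma_j$
on a ball of radius $N_j^{-\eta}$ and satisfies
\begin{equation} \label{Cost}
  \sum_m |\widehat{a_j}(m)| \, \omega(L_{\nu}(N_j, t) m)^R \le N_j^{R + \eta - \gamma} \quad \text{for all } \nu, t.
\end{equation}

For $\sigma \in \Sigma_j$ let $\rho_{j, \sigma} \ge 0$ be a function of mean value $1$ on $\T^k$, supported in the
concentric ball of half the radius. We obtain all these functions by dilating and translating one smooth bump. Then
$g_j(m) = |\widehat{\rho_{j, \sigma}}(m)|$ does not depend on $\sigma$, is even in $m$, equals $1$ at $m = 0$, and
\begin{equation} \label{Entropy}
  \sum_{m \in \Z^k} g_j(m)^{\theta/r} \le C N_j^{k \eta} \le N_j^{2 k \eta}.
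\end{equation}

\medskip
\noindent\emph{Step 2: choice of the frequencies.}
Let $t^0, t^1, \ldots$ be independent and uniformly distributed in $[0,1]^n$, and put $L_j = L_{j \bmod 3}(N_j, t^j)$. For a
finitely supported sequence $\mathbf{m} = (m_0, m_1, \ldots)$ of vectors of $\Z^k$ define
$$
  \zeta(\mathbf{m}) = \sum_j L_j m_j, \qquad g(\mathbf{m}) = \prod_j g_j(m_j),
$$
and let $\omega^*(\mathbf{m})$ be the maximum of $\omega(\zeta(\mathbf{m}))$ over all values of the parameters $t^j$. Denote
by $\mathcal{M}_j$ the set of those $\mathbf{m}$ for which at least two of $m_j, m_{j+1}, m_{j+2}$ are nonzero. Since any
parameter may be set equal to zero, (A) implies that
\begin{equation} \label{OmegaStar}
  \omega^*(\mathbf{m}) \ge N_j^{\kappa_0} \ \text{ if } m_j \ne 0, \qquad
  \omega^*(\mathbf{m}) \ge N_j^{\kappa} \ \text{ if } \mathbf{m} \in \mathcal{M}_j.
\end{equation}

Consider the random variables
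$$
  X(\mathbf{m}) = g(\mathbf{m}) \, \omega^*(\mathbf{m})^{(1 - \varepsilon) r} \, \omega(\zeta(\mathbf{m}))^{-r},
  \qquad \mathbf{m} \ne 0.
$$
Let $J$ be the last index with $m_J \ne 0$. Then $\omega(\zeta(\mathbf{m}))^2$ is a positive polynomial of degree at most
$d_1$ in $n(J+1)$ variables. By \eqref{Remez} and \eqref{OmegaStar},
$$
  \mathbb{E} \, X(\mathbf{m})^{\theta/r} \le C (J+1) \, g(\mathbf{m})^{\theta/r} N_J^{-\theta \varepsilon \kappa_0}.
$$
By \eqref{Entropy} and \eqref{EtaChoice}, the sum of $g(\mathbf{m})^{\theta/r}$ over the sequences with a given $J$ is at
most $(N_0 \cdots N_J)^{2k\eta} \le N_J^{\theta \varepsilon \kappa_0 / 2}$. Therefore
$$
  \mathbb{E} \sum_{\mathbf{m} \ne 0} X(\mathbf{m})^{\theta/r}
  \le C \sum_{J \ge 0} (J+1) N_J^{-\theta \varepsilon \kappa_0 / 2} \le 1.
$$
Fix values of the parameters for which $\sum X(\mathbf{m})^{\theta/r} \le 1$. Since $\theta \le r$, we also have
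$\sum X(\mathbf{m}) \le 1$. Using \eqref{OmegaStar} once more, we arrive at
\begin{equation} \label{KeySums}
  \sum_{\mathbf{m} \ne 0} \frac{g(\mathbf{m})}{\omega(\zeta(\mathbf{m}))^r} \le N_0^{-\kappa_0 (1 - \varepsilon) r},
  \qquad
  \sum_{\mathbf{m} \in \mathcal{M}_j} \frac{g(\mathbf{m})}{\omega(\zeta(\mathbf{m}))^r} \le N_j^{-\gamma'}
  \quad (j \ge 0).
\end{equation}
By symmetry, $\zeta(\mathbf{m})$ may be replaced here by $-\zeta(\mathbf{m})$.

\medskip
\noindent\emph{Step 3: the function and the set.}
Put
$$
  U_j(x) = a_j(L_j^T x), \qquad U = \sum_{j \ge 0} U_j, \qquad u = \varphi U, \qquad
  u_J = \varphi \sum_{j \le J} U_j.
$$
By \eqref{Cost}, the function $u$ has the form stated in the theorem. By \eqref{Temperate} we have
$\| \varphi e^{\ii \zeta \cdot x} \| \le C \omega(\zeta)^R$, and hence
\begin{equation} \label{SmallU}
  \| u \| \le C \sum_j N_j^{R + \eta - \gamma} \le \frac14, \qquad \lim_{J \to \infty} \| u - u_J \| = 0.
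\end{equation}
Define the closed sets
$$
  F_j = \Big\{ x \Bigm| L_j^T x \in \bigcup_{\sigma \in \Sigma_j} \supp \rho_{j, \sigma} \Big\}, \qquad
  K = \Big\{ x \in \bigcap_{j \ge 0} F_j \Bigm| U(x) = 0 \Big\}.
$$
If $Q \in \mathcal{Q}_R$, then the series $\sum Q(D) U_j$ converges uniformly by \eqref{Cost}. Each $U_j$ is constant near
every point of $F_j$. Thus $Q(D) U = Q(0) U = 0$ on $K$. Since $\mathcal{Q}_R$ is invariant under differentiation, the
Leibniz rule gives the first assertion of the theorem.

\medskip
\noindent\emph{Step 4: an inequality for test functions.}
Let $w \in C_0^{\infty}(\R^n \setminus K)$. For all sufficiently large $J$ we have
\begin{equation} \label{Avoid}
  \Big| \sum_{j \le J} U_j(x) \Big| > s_J \quad \text{for all } x \in \supp w \cap F_0 \cap \ldots \cap F_J.
\end{equation}
Indeed, otherwise the offending points would accumulate at a point of $K \cap \supp w$. Fix such a $J \ge 3$. For
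$\sigma = (\sigma_0, \ldots, \sigma_J) \in \Sigma_0 \times \ldots \times \Sigma_J$ set
$$
  \mu_{\sigma}(x) = \prod_{j \le J} \rho_{j, \sigma_j}(L_j^T x), \qquad W(\sigma) = \int w \, \mu_{\sigma} \, dx.
$$
On the support of $\mu_{\sigma}$ we have $U_j = \sigma_j$ for $j \le J$. So \eqref{Avoid} implies that
\begin{equation} \label{Vanish}
  W(\sigma) = 0 \quad \text{if } |\sigma_0 + \ldots + \sigma_J| \le s_J.
\end{equation}
On the other hand, for every integrable function $v$,
\begin{equation} \label{Expand}
  \int v \, \mu_{\sigma} \, dx = \sum_{\mathbf{m} = (m_0, \ldots, m_J)} \widehat{v}(-\zeta(\mathbf{m}))
  \prod_{j \le J} \widehat{\rho_{j, \sigma_j}}(m_j).
\end{equation}

Let $f_j(s)$ be the value of $W$ at the vector whose $j$-th entry is $s$ and whose other entries are zero. Suppose that
$\sigma$ vanishes outside the positions $j, j+1, j+2$, and expand
$$
  W(\sigma) - f_j(\sigma_j) - f_{j+1}(\sigma_{j+1}) - f_{j+2}(\sigma_{j+2}) + 2 W(0)
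$$
by \eqref{Expand}. All the functions $\rho$ have mean value $1$, so the terms with $\mathbf{m} \notin \mathcal{M}_j$ cancel.
By \eqref{KeySums}, the modulus of this expression is at most $\epsilon_j = 5 N_j^{-\gamma'} \| w \|$. In view of
\eqref{Vanish}, we obtain the approximate Cauchy equation
\begin{equation} \label{Cauchy}
  |f_j(\sigma_j) + f_{j+1}(\sigma_{j+1}) + f_{j+2}(\sigma_{j+2})| \le \epsilon_j \quad
  \text{if } \sigma_j + \sigma_{j+1} + \sigma_{j+2} = 0.
\end{equation}

All three sets $\Sigma_j, \Sigma_{j+1}, \Sigma_{j+2}$ contain $\pm s$ for each power of two $s \in [s_{j+3}, s_{j+2}]$.
Apply \eqref{Cauchy} to the triples $(2s, -s, -s)$, $(s, -s, 0)$, $(s, 0, -s)$ and $(0, s, -s)$. For such powers of two this
yields
$$
  |f_j(2s) - 2 f_j(s)| \le 3 \epsilon_j \quad (2s \le s_{j+2}), \qquad |f_j(s) - f_{j+1}(s)| \le 2 \epsilon_j.
$$
Divide the first inequality by $2s$ and sum over $s$. Then use the second one with $s = s_{j+3}$. For the slopes
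$A_j = f_j(s_{j+2}) / s_{j+2}$ we get
$$
  |A_j - A_{j+1}| \le \frac{5 \epsilon_j}{s_{j+3}} \le 50 N_j^{\gamma \lambda^3 - \gamma'} \| w \|,
  \qquad 0 \le j \le J - 3.
$$
By \eqref{Vanish}, $A_{J-2} = 0$. Since $\gamma \lambda^3 < \gamma'$ and $N_0$ is large, we conclude that
\begin{equation} \label{SlopeBound}
  |A_0| \le \| w \|.
\end{equation}

\medskip
\noindent\emph{Step 5: the distance from $u$ to the test functions.}
Let $\mu = \mu_{\sigma}$ with $\sigma = (s_2, 0, \ldots, 0)$, so that $A_0 = s_2^{-1} \int w \mu \, dx$. By \eqref{Expand}
and the first inequality in \eqref{KeySums},
$$
  \Big| \int \varphi \mu \, dx \Big| \ge \frac12, \qquad \Big| \int v \mu \, dx \Big| \le C_0 \| v \|
  \quad \text{for all } v \in L_1,
$$
where $C_0 = \omega(0)^{-r} + 1$. On the support of $\mu$ we have $u_J = s_2 \varphi$. Hence \eqref{SlopeBound} gives
$$
  \frac12 \le \frac{1}{s_2} \Big| \int u_J \mu \, dx \Big| \le \| w \| + \frac{C_0}{s_2} \| u_J - w \|.
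$$
This holds for all sufficiently large $J$. Letting $J \to \infty$ and using \eqref{SmallU}, we find that
$$
  \frac14 \le \Big( 1 + \frac{C_0}{s_2} \Big) \| u - w \|.
$$
None of the conditions imposed on $N_0$ depends on $w$ or $J$, so the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThMain}]
If $P$ is semi-elliptic, then statement~2 follows from \eqref{SemiWeight}, and statements~3 and~4 follow from
Proposition~\ref{PrpPositive}.

Suppose that $P$ is not semi-elliptic. Properties (A) and (C) with $m = m' = \mathbf{1}$ and $N' = N \to \infty$ show that
statement~2 is false. Apply Theorem~\ref{ThCounter} with $r = 1$, and put $\Omega = B \setminus K$. Then
$u \in F^P(\Omega)$. Since $P(D)u$ vanishes outside $\Omega$, inequality \eqref{HormIneq} gives
\begin{equation} \label{Gap}
  \inf_{w \in C_0^{\infty}(\Omega)} \int_{\Omega} |P(D)(u - w)| \, dx > 0.
\end{equation}
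Thus statement~4 is false, and so is statement~3.
\end{proof}

\begin{remark}
Inequality \eqref{Gap} produces a Lavrentiev gap for a convex quadratic functional with continuous data. If
$f = P(D)u$, then $\int_{\Omega} |P(D) v - f|^2 dx$ has minimum zero over $v \in F^P(\Omega)$, but has a positive infimum
over $v \in C_0^{\infty}(\Omega)$.
\end{remark}

\section{Conclusion}

We have shown that semi-ellipticity is exactly the condition under which continuous, identically vanishing boundary
data guarantee approximation by test functions on every bounded open set. We finish with the consequences for particular
spaces and operators.

\subsection{Spaces with Mixed Derivatives}

Consider the norm defined by the derivatives $\partial^{\alpha} u$, where $\alpha$ runs over a finite set $\mathcal{A}$,
and put $l_i = \max_{\alpha \in \mathcal{A}} \alpha_i$. If $[\alpha] \le 1$ on $\mathcal{A}$, then $\mathcal{A}$ contains the
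pure derivatives of orders $l_i > 0$, and the family is semi-elliptic. Otherwise statement~2 of Theorem~\ref{ThMain}
fails, because it would imply $\omega(\xi) \le C (1 + \sum |\xi_i|^{l_i})$. So among all such norms only the usual
isotropic and anisotropic ones have the synthesis property. For the spaces of \cite{Dolgopolik} a single example
suffices.

\begin{corollary}
For every $n \ge 2$ there exist a bounded open set $\Omega \subset \R^n$ and a real function $u$ on $\R^n$ such that all
derivatives $\partial^{\alpha} u$, $\alpha \in \{0,1\}^n$, are continuous and vanish outside $\Omega$, but
$u \notin M^{m,p}_0(\Omega)$ for all $2 \le m \le n$ and $1 \le p \le \infty$.
\end{corollary}

\begin{proof}
For $n = 2$ apply \eqref{Gap} to $P = \xi_1 \xi_2$, and take the real or the imaginary part of $u$. For $n > 2$ multiply this
function by a test function of $x_3, \ldots, x_n$ with integral $1$, and multiply $\Omega$ by a ball containing its support.
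An approximating sequence, integrated over $x_3, \ldots, x_n$, would contradict the planar case.
\end{proof}

\subsection{Fractional Smoothness}

For $P = \xi_1 \cdots \xi_n$ one has $\omega(\xi) = \prod (1 + \xi_i^2)^{1/2}$. The Sobolev space $S^r_p H(\R^n)$ of
dominating mixed smoothness has the norm $\| \omega(D)^r u \|_p$.

\begin{corollary}
Let $n \ge 2$ and $r > 0$. There exist a bounded open set $\Omega$ and a function $u$ whose derivatives
$\partial^{\alpha} u$ with $\max \alpha_i \le r$ are continuous and vanish outside $\Omega$, and such that for every
$1 < p < \infty$ the function $u$ belongs to $S^r_p H(\R^n)$, but not to the closure of $C_0^{\infty}(\Omega)$ in this space.
\end{corollary}

\begin{proof}
Take $u$ and $K$ from Theorem~\ref{ThCounter}, and let $\Omega = B \setminus K$. For $\psi \in C_0^{\infty}$ and any real $s$,
the functions $\omega(\zeta)^{-s} \omega(\zeta + \cdot)^s \widehat{\psi}$, $\zeta \in \R^n$, form a bounded subset of the
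Schwartz space. Hence the norm of $\psi e^{\ii \zeta \cdot x}$ in $S^s_p H$ is at most $C \omega(\zeta)^s$. With $s = r$ this
shows that $u \in S^r_p H$. With $s = -r$, the conjugate exponent, and $\psi = 1$ near $\overline{B}$, it shows by duality
that $\| v \|_{(r)} \le C \| \omega(D)^r v \|_p$ whenever $\supp v \subset \overline{B}$. It remains to take $v = u - w$.
\end{proof}

The case $n = p = 2$, $r = 1/2$ is the local model for the Dirichlet space of the bidisc. Thus Beurling's synthesis theorem
does not survive the passage to a tensor product.

\subsection{Other Operators}

A homogeneous operator satisfies the conditions of Theorem~\ref{ThMain} if and only if it is elliptic in the variables on
which it depends, after a linear change of coordinates. In particular, synthesis fails for the wave operator. It holds for
the heat operator, but fails for the Schr\"odinger operator with symbol $\xi_1 - \xi_2^2$: the weight is of order $t$ at
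the points $(t^2, \pm t)$, and of order $t^2$ at their sum. Hypoellipticity is not sufficient either, as the symbol
$\xi_1^6 + \xi_1^4 \xi_2^4 + \xi_2^6$ shows.

\subsection{Open Questions}

Our positive result concerns functions with continuous derivatives, and we have not considered its capacitary refinements.
The negative result leaves the following questions.
\begin{itemize}
\item On a domain with continuous boundary the inclusion $F^P(\Omega) \subset W^{P,p}_0(\Omega)$ holds for every $P$, by the
usual translation argument. Which weaker geometric conditions are sufficient?
\item The proof of Theorem~\ref{ThCounter} allows any $R$ with $r < R < \kappa r$. For the mixed derivative in the plane, the
points $(1,0)$, $(0,1)$ and $(1/2, 1/2)$ give every $\kappa < 3/2$. What is the exact amount of additional smoothness that
restores synthesis?
\end{itemize}

\end{document}
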